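# On the Interiors of Production Sets under Non-Uniform Conditions on Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khan and Peck proved that a closed convex set with free disposal in an ordered Banach space has a nonempty interior if its normalized supporting prices have a common nonzero positive lower bound. We show that the bound may be waived on any countable union of "tight" sets of prices, and that convexity may be dropped if Clarke normals serve as prices. In particular, a closed set with free disposal in $L^p[0,1]$, $1<p<\infty$, is the closure of its interior whenever each of its Clarke normals is a bounded function. No common bound is needed. We also show that a weak\* closed convex set with nonempty norm interior has a nonempty Mackey interior if and only if countably many weakly compact sets cover its supporting prices.

## 1. Introduction

Debreu's [9] infinite dimensional version of the second welfare theorem asks for a production set with an interior point. Free disposal provides one in $L^\infty$, the setting of Bewley [2], but not in $L^p$ for $p<\infty$, nor in spaces of measures. Khan and Peck [16, Theorem 1] deduced from the Bishop-Phelps Theorem [3] that, in a Banach space, the "bounded marginal rates of substitution" of Khan-Vohra [17] provide one. Their hypothesis is that all norm-one supporting prices dominate a single nonzero positive functional $g$. Their proof takes $u_0\ge0$ with $g(u_0)>0$, and after rescaling it uses only the inequality

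$$f(u_0)\ge\|f\| \tag{1}$$

for every supporting price $f$. They obtain the same result for weak\* closed sets in a dual space, and show by three examples that the weak\* interior may nevertheless be empty.

Variational analysis has since produced local and nonconvex criteria of this kind. Loewen [18] and Ioffe [14] describe the compactly epi-Lipschitzian sets of Borwein-Strojwas [5] by an inequality like (1), with a compact set in place of $u_0$, imposed on the normals near a given point. Borwein-Lucet-Mordukhovich [4] identify the closed convex sets in this class as those with an interior point relative to a closed affine hull of finite codimension. Fabian-Mordukhovich [12] study the sequential form of the condition. All these criteria are uniform: they keep the unit normals near a point away from zero in the weak\* topology.

In this note we use hypotheses that can be checked one price at a time. Theorem 1 allows (1) to fail on a countable union of sets of prices that we call tight. It holds in every ordered Banach space, does not assume convexity, and contains the Khan-Peck theorem as the convex case with no exceptional prices. In $L^2[0,1]$, for instance, one may disregard every price that belongs to $L^r$ for some $r>2$. The theorem applies to sets which violate the uniform criteria at *every* boundary point (Example 2). For convex sets, Theorem 2 admits a wider class of exceptions and also covers dual spaces.

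Our second contribution concerns weaker topologies on a dual space. Theorem 3 says that a weak\* closed convex set with a norm interior point has a Mackey interior point exactly when countably many weakly compact sets cover its supporting prices. This determines when the conjecture refuted in [16] holds with the Mackey topology in place of the weak\* topology. Theorem 4 combines the results for Banach lattices: confining the prices to a principal ideal forces an interior point, for all closed convex sets with free disposal, if and only if the price lattice has an order continuous norm.

No novelty is claimed for the case without exceptional prices. Among related results, Phelps [21] removes small sets of support *points* from the Bishop-Phelps representation, De Bernardi-Veselý [8] prove that support functionals are uncountably many, and Fonf [13] studies countable coverings of the norming functionals of a unit ball. Theorem 3 is a companion to James' theorem [15] and its extensions such as [20]. Those results derive weak compactness from a subdifferential with a large range, whereas we derive it from one with a small domain. The use of Baire category in a space of objective functions is borrowed from Deville-Godefroy-Zizler [10].

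Section 2 contains the results, Section 3 gives three examples that mark their scope, and Section 4 returns to the spaces and examples of [16].

## 2. The Results

Let $E$ and $F$ be real Banach spaces, of commodities and of prices, with either $F=E^*$ or $E=F^*$. The value of $x\in E$ at $f\in F$ is $f(x)$. Let $E_+\subset E$ be a convex cone containing $0$, and let $F_+$ consist of the prices that are nonnegative on $E_+$. For $C\subset E$, we write $C^0$ for the norm interior and put

$$\alpha(f,C)=\sup_{x\in C}f(x).$$

A nonzero $f\in F$ *supports* $C$ at $x\in C$ if $f(x)=\alpha(f,C)$. The set $C$ has *free disposal* if it is nonempty and $C-E_+\subset C$. In that case $\alpha(f,C)<\infty$ implies $f\in F_+$. Every closed convex set containing $-E_+$ has free disposal.

We use two standard results.

**(E)** (Ekeland [11].) Let $\psi$ be proper, lower semicontinuous and bounded below on a closed subset $M$ of a Banach space. If $\varepsilon,\rho>0$ and $\psi(x)\le\inf_M\psi+\varepsilon\rho$, then some $y\in M$ with $\|y-x\|\le\rho$ minimizes $\psi+\varepsilon\|\cdot-y\|$ on $M$.

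**(BR)** (Brøndsted-Rockafellar [6].) Let $C$ be convex and $\sigma(E,F)$-closed. If $x\in C$, $q\in F$, $\varepsilon>0$ and $\alpha(q,C)-q(x)\le\varepsilon^2$, then there are $y\in C$ and $p\in F$ with $p(y)=\alpha(p,C)$, $\|y-x\|\le\varepsilon$ and $\|p-q\|\le\varepsilon$.

Here the lemma of [6] is applied to the indicator function of $C$ if $F=E^*$, and to $\alpha(\cdot,C)$ if $E=F^*$.

**Definition.** Let $A$ be a bounded, convex, $\sigma(F,E)$-closed subset of $F_+$ containing $0$. We call $A$ *tight* if for every $\lambda>0$ there are $u\in E_+$ and $\eta>0$ such that

$$h(u)+\operatorname{dist}\bigl(h,\lambda(A-F_+)\bigr)\ge\eta\qquad\text{for all }h\in F_+,\ \|h\|=1. \tag{2}$$

We call $A$ *thin* if the same holds with $A-A$ in place of $A-F_+$. A set is *$\sigma$-tight* (*$\sigma$-thin*) if it is covered by a countable, possibly empty, family of tight (thin) sets.

Tight sets are thin, and both classes are stable under positive multiples. Proposition 1 below supplies examples.

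For a concave function $\varphi$ on $E$, let $\partial\varphi(x)\subset E^*$ be its set of supergradients at $x$. A *pricing rule* for $C$ assigns to each $x\in C$ a set $N(x)\subset E^*$, in such a way that $\partial\varphi(x)\cap N(x)\ne\emptyset$ whenever a nondecreasing, concave, Lipschitz function $\varphi:E\to\mathbb R$ attains its maximum over $C$ at $x$.

Clarke's normal cone is a pricing rule for every closed set. For convex $C$ it consists of $0$ and the functionals supporting $C$ at $x$; see [7, Section 2.4]. In Asplund spaces the smaller limiting normal cone is also a pricing rule [19, Section 5.1].

**Theorem 1.** *Let $F=E^*$, let $C\subset E$ be closed, let $N$ be a pricing rule for $C$, and let $U$ be an open set meeting $C$. Suppose that*

(i) *$C$ has free disposal,*

(ii) *for some $u_0\in E_+$, the set $\{f\in N(x)\cap F_+:\ x\in C\cap U,\ f(u_0)<\|f\|\}$ is $\sigma$-tight.*

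*Then $C^0\cap U\ne\emptyset$. If (ii) holds with $U=E$, then $C$ is the closure of $C^0$.*

**Proof.** The last assertion follows by applying the first to each open set meeting $C$. Suppose, then, that $C^0\cap U=\emptyset$. We shall find a maximization problem on $C$ none of whose supergradients is permitted by (ii).

*Step 1. A Baire space.* Let $\Phi$ be the set of nondecreasing concave functions $\varphi:E\to\mathbb R$ with

$$\nu(\varphi)=\sup_{w\in E}\frac{|\varphi(w)|}{1+\|w\|}<\infty .$$

It is complete in the metric $\nu(\varphi-\psi)$. For $t\ge1$, concavity gives $\varphi(y+w)-\varphi(y)\ge(\varphi(y+tw)-\varphi(y))/t$. Letting $t\to\infty$ shows that $\varphi$ is Lipschitz with constant $\nu(\varphi)$. Its supergradients lie in $F_+$. Put

$$G=\{(\varphi,x)\in\Phi\times(C\cap U):\ \varphi(x)=\max_C\varphi\}.$$

This is a relatively open subset of a closed subset of $\Phi\times E$, and hence a Baire space. It contains $(0,x)$ for every $x\in C\cap U$.

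For a weak\* closed set $D\subset F$, the set

$$G(D)=\{(\varphi,x)\in G:\ \partial\varphi(x)\cap D\ne\emptyset\}$$

is closed in $G$. Indeed, let $(\varphi_k,x_k)\to(\varphi,x)$ and $f_k\in\partial\varphi_k(x_k)\cap D$. Since $\|f_k\|\le\nu(\varphi_k)$, the sequence $(f_k)$ has a weak\* cluster point $f\in D$. Passing to the limit in $\varphi_k(w)\le\varphi_k(x_k)+f_k(w-x_k)$ gives $f\in\partial\varphi(x)$.

*Step 2. A perturbation.* Let $(\varphi,x)\in G$, $u\in E_+$ and $0<\varepsilon\le\delta\le1$. We construct $(\psi,y)\in G$ such that

$$\|y-x\|\le\varepsilon,\qquad \nu(\psi-\varphi)\le2\delta(1+\|x\|), \tag{3}$$

and such that every $p\in\partial\psi(y)$ has the form

$$p=f+\delta h+b,\quad f\in\partial\varphi(y),\quad h\in F_+,\quad \|h\|=1,\quad h(u)\le\varepsilon,\quad \|b\|\le\varepsilon. \tag{4}$$

Choose $r\in(0,1]$ with $x-ru\in U$. Then choose $0<\rho\le r\varepsilon/2$ so that the closed $\rho$-ball about $x$ lies in $U$. Since $x-ru\notin C^0$, there is $v$ with $\|v\|\le\varepsilon\rho$ and

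$$z=x-ru+v\notin C.$$

Let $d(w)=\operatorname{dist}(w,z+E_+)$. The function $d$ is convex, nonincreasing and 1-Lipschitz, and $d(x)\le\|x-(z+ru)\|\le\varepsilon\rho$. Moreover, $d>0$ on $C$. For if $w\in C$ and $d(w)=0$, then $z$ would be in the closure of $w-E_+\subset C$.

On $C$ the function $\delta d-\varphi$ is at least $-\varphi(x)$, and at $x$ it is at most $-\varphi(x)+\varepsilon\rho$. By (E) there is $y\in C$, with $\|y-x\|\le\rho$, which maximizes

$$\chi=\varphi-\delta d-\varepsilon\|\cdot-y\|$$

over $C$. The function $\chi$ need not be monotone, so we replace it by

$$\psi(w)=\sup_{e\in E_+}\chi(w-e).$$

This function is concave and nondecreasing. Since $\chi\le\varphi$ and $\varphi$ is nondecreasing, $\chi\le\psi\le\varphi$. Hence

$$0\le\varphi(w)-\psi(w)\le\delta d(w)+\varepsilon\|w-y\|\le2\delta(1+\|w-x\|),$$

which gives $\psi\in\Phi$ and (3). By free disposal, $\psi(w)\le\chi(y)$ for all $w\in C$. Therefore $\psi(y)=\chi(y)$ and $(\psi,y)\in G$. As $\chi\le\psi$, we also have $\partial\psi(y)\subset\partial\chi(y)$.

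By the sum rule for continuous concave functions, any $p\in\partial\psi(y)$ equals $f+\delta h+b$, where $f\in\partial\varphi(y)$, $h\in\partial(-d)(y)$ and $\|b\|\le\varepsilon$. Here $h\in F_+$, $\|h\|\le1$, and

$$h(w-y)\ge d(y)>0\qquad\text{for all }w\in z+E_+ .$$

Letting $\|w-y\|$ tend to $d(y)$ gives $\|h\|=1$. Taking $w=z$ gives

$$rh(u)<h(x-y)+h(v)\le2\rho\le r\varepsilon .$$

This proves (4).

*Step 3. Violating (1).* The set $P=\{f\in F:f(u_0)\ge\|f\|\}$ is weak\* closed. Apply Step 2 with $\varphi=0$, $u=u_0$, $\delta=1$ and $\varepsilon(2+\|u_0\|)<1$. Every $p\in\partial\psi(y)$ then satisfies

$$p(u_0)\le\varepsilon(1+\|u_0\|)<1-\varepsilon\le\|p\| .$$

Thus $G\setminus G(P)$ is a nonempty open subset of $G$.

*Step 4. Avoiding a tight set.* Let $A$ be tight, let $(\varphi,x)\in G$, and let $0<\delta\le1$. Take $u$ and $\eta$ from (2) for $\lambda=1/\delta$. Apply Step 2 with $\varepsilon\le\delta$ so small that $\varepsilon+\varepsilon/\delta<\eta$. Suppose some $p\in\partial\psi(y)$ belonged to $A$. Since $f\in F_+$ in (4), we would have

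$$h+b/\delta=(p-f)/\delta\in\lambda(A-F_+).$$

The left side of (2) would then be at most $\varepsilon+\varepsilon/\delta<\eta$, which is impossible. Hence $(\psi,y)\notin G(A)$. Since $\delta$ is arbitrary, (3) shows that the closed set $G(A)$ is nowhere dense.

*Step 5. Conclusion.* Let tight sets $A_n$ cover the set in (ii). By Steps 3 and 4 and Baire's theorem, there is $(\varphi,x)\in G$ for which $\partial\varphi(x)$ misses $P$ and every $A_n$. But $\partial\varphi(x)$ contains an element of $N(x)\cap F_+$. This contradicts (ii). ∎

**Remark.** For convex $C$ and $U=E$, the hypothesis of [16, Theorem 1] makes the set in (ii) empty. At the other extreme, $u_0=0$ is allowed, and then no inequality of the form (1) is assumed at all.

For convex sets the objective functions can be kept linear. This permits thin exceptional sets, and prices in a predual.

**Theorem 2.** *Let $F=E^*$ or $E=F^*$. Let $C\subset E$ be convex and $\sigma(E,F)$-closed, and let $U$ be a norm open set meeting $C$. Suppose that*

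(i) *$C$ has free disposal,*

(ii) *for some $u_0\in E_+$, the prices that support $C$ at points of $U$ and violate (1) form a $\sigma$-thin set.*

*Then $C^0\ne\emptyset$.*

**Proof.** Suppose $C^0=\emptyset$. Given $x\in C$, $u\in E_+$ and $\varepsilon>0$, choose $v$ with $\|v\|\le\varepsilon^2$ and $x-u+v\notin C$. Separation yields $h\in F$ with $\|h\|=1$ and $h(x-u+v)>\alpha(h,C)$. By (i), $h\in F_+$. Thus

$$h(u)+\bigl[\alpha(h,C)-h(x)\bigr]\le\varepsilon^2, \tag{5}$$

and both terms on the left are nonnegative.

Now let

$$G=\{(f,x)\in F\times(C\cap U):\ f(x)=\alpha(f,C)\},$$

with the norm topology. As before, $G$ is a Baire space containing the pairs $(0,x)$. Let $(f,x)\in G$, $u\in E_+$ and $0<\varepsilon\le\delta\le1$, with the closed $\varepsilon$-ball about $x$ inside $U$. For $h$ as in (5), we may apply (BR) to $q=f+\delta h$. We obtain $(p,y)\in G$ with

$$\|y-x\|\le\varepsilon,\qquad p=f+\delta h+b,\qquad h(u)\le\varepsilon,\qquad\|b\|\le\varepsilon .$$

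With $f=0$, $u=u_0$ and $\delta=1$, the estimate of Step 3 shows that the open set $\{(p,y)\in G:p(u_0)<\|p\|\}$ is nonempty. By (ii) and Baire's theorem, there are a thin set $A$, a pair $(f,x)\in G$ and $\delta\in(0,1]$ such that

$$(p,y)\in G,\quad\|p-f\|\le2\delta,\quad\|y-x\|\le\delta\qquad\Longrightarrow\qquad p\in A.$$

In particular $f\in A$. Take $u$ and $\eta$ from the definition of thinness for $\lambda=1/\delta$, and perturb $(f,x)$ as above with $\varepsilon+\varepsilon/\delta<\eta$. Then $p\in A$, so $h+b/\delta\in\lambda(A-A)$. This gives $h(u)+\operatorname{dist}(h,\lambda(A-A))<\eta$, a contradiction. ∎

We turn to the Mackey topology $\tau(E,F)$. If $F=E^*$, it is the norm topology. If $E=F^*$, a base of neighborhoods of $0$ is formed by the polars $W^\circ$ of the absolutely convex weakly compact sets $W\subset F$. The next result uses no order.

**Theorem 3.** *Let $E=F^*$, and let $C\subset E$ be weak\* closed and convex with $C^0\ne\emptyset$. Then $C$ has a nonempty Mackey interior if and only if the prices supporting $C$ are covered by countably many weakly compact subsets of $F$. In that case the Mackey interior is $C^0$.*

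**Proof.** If $C$ contains a translate of $W^\circ$, every supporting price is bounded on $W^\circ$. By the bipolar theorem it lies in $kW$ for some integer $k$.

Conversely, suppose weakly compact sets $W_1,W_2,\dots$ cover the supporting prices. By Krein's theorem we may take them nonempty, absolutely convex and increasing. After a translation and a dilation, a given point of $C^0$ becomes $0$ and $C$ contains the closed unit ball. Then $s=\alpha(\cdot,C)$ is sublinear and lower semicontinuous on $F$, and $s\ge\|\cdot\|$. Put $K=\{f\in F:s(f)\le1\}$. Since $C=\{x:f(x)\le1\text{ for all }f\in K\}$, it suffices to prove that $K$ is weakly compact.

Suppose it is not. Then the weak\* closure of $K$ in $E^*=F^{**}$ contains some $\xi\notin F$, and $\|\xi\|\le1$. Fix $0<\theta<\operatorname{dist}(\xi,F)$. Separating $\xi$ from the weak\* compact convex set $4^nW_n+\theta B_{E^*}$, where $B_{E^*}$ is the closed unit ball, gives $x_n\in E$ with $\|x_n\|=1$ and

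$$1\ge\xi(x_n)>\theta+4^n\max_{f\in W_n}|f(x_n)|. \tag{6}$$

Define $T:F\to\ell^\infty$ by $Tf=(f(x_n))_n$, so that $\|T\|\le1$. By (6), $T$ maps each $W_n$ into $c_0$. By (BR), every $f$ with $s(f)<\infty$ is in the norm closure of $\bigcup_nW_n$, and so $Tf\in c_0$.

We claim that

$$\text{for each }a\in c_0\text{ there is }q\in F\text{ with }Tq\ge a\text{ and }s(q)\le2\|a\|/\theta. \tag{7}$$

For any nonnegative $\lambda\in\ell^1$,

$$\sup_{f\in K}\sum_n\lambda_nf(x_n)\ \ge\ \xi\Bigl(\sum_n\lambda_nx_n\Bigr)\ \ge\ \theta\|\lambda\|_1 .$$

By separation in $c_0$, the closure of the convex set $T(K)-(c_0)_+$ therefore contains the closed $\theta$-ball about $0$. We now iterate, as in the proof of the open mapping theorem. Starting from $\|a_0\|\le\theta$, choose successively $q_k\in K$ and $a_{k+1}\in c_0$ with

$$\|a_{k+1}\|\le\theta,\qquad a_k\le Tq_k+\tfrac12a_{k+1}.$$

Then $q=\sum_{k\ge0}2^{-k}q_k$ lies in $2K$ and satisfies $Tq\ge a_0$. Homogeneity gives (7).

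Consider the closed set

$$D=\{f\in F:\ f(x_n)\ge2^{-n}\text{ for all }n\ge1\}.$$

By (7), $s$ is finite somewhere on $D$. By (E), there is $p\in D$ with $s(p)<\infty$ which minimizes $s+\|\cdot-p\|$ on $D$. Let $f\in F$ be arbitrary with $s(f)<\infty$, and take $q$ from (7) for $a=T(p-f)$. Then $f+q\in D$, and so

$$s(p)\le s(f)+s(q)+\|f-p\|+\|q\|\le s(f)+(1+4/\theta)\|f-p\| .$$

Thus $p$ minimizes $s+(1+4/\theta)\|\cdot-p\|$ on all of $F$. By the sum rule, $s$ has a subgradient $x\in E$ at $p$. Since $C$ is weak\* closed and convex, this means that $x\in C$ and $p(x)=s(p)$. Hence $p$ supports $C$, and $p\in W_n$ for some $n\ge1$. Now (6) gives $2^{-n}\le p(x_n)\le4^{-n}$, a contradiction. ∎

We now identify some tight and thin sets. By a *lattice pair* we mean Banach lattices $E$ and $F$, one of which is the dual lattice of the other. We need two facts from [1, Section 4.1], the second due to Dodds and Fremlin.

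**(L1)** The norm of $F$ is order continuous if and only if its order intervals are weakly compact, and if and only if its order bounded disjoint sequences converge to $0$ in norm.

**(L2)** If the norm of $F$ is order continuous, then for $g\in F_+$ and $\varepsilon>0$ there is $u\in E_+$ with $g((|x|-u)^+)\le\varepsilon$ for all $x\in E$, $\|x\|\le1$.

**Proposition 1.** *Let $A$ be a bounded, convex, $\sigma(F,E)$-closed subset of $F_+$ containing $0$.*

(a) *Let $E,F$ be a lattice pair in which $F$ has an order continuous norm. If for each $\varepsilon>0$ there is $g\in F_+$ with $\sup_{a\in A}\|(a-g)^+\|\le\varepsilon$, then $A$ is tight. In particular, every order interval $[0,g]$ is tight.*

(b) *If $E_+-E_+$ is norm dense in $E$ and $A$ is norm compact, then $A$ is thin.*

**Proof.** (a) The hypothesis is inherited by $\lambda A$, so we may take $\lambda=1$. Choose $g$ for $\varepsilon=1/4$, and then $u$ from (L2) for $g$ and $1/4$. Let $h\in F_+$ with $\|h\|=1$. From $|x|\le u+(|x|-u)^+$ we get $\|h\wedge g\|\le h(u)+1/4$. For $a\in A$ and $k\in F_+$,

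$$(h-g)^+\le(a-g)^++|h-(a-k)| .$$

Since $h=h\wedge g+(h-g)^+$, it follows that $1\le h(u)+1/2+\operatorname{dist}(h,A-F_+)$.

(b) The sets $D=\lambda(A-A)$ and $D_1=\{h\in D\cap F_+:\|h\|=1\}$ are compact. Each $h\in D_1$ is strictly positive at some point of $E_+$. By compactness, a finite sum $u$ of such points satisfies $h(u)>0$ for all $h\in D_1$. If unit vectors $h_k\in F_+$ had $h_k(u)+\operatorname{dist}(h_k,D)\to0$, a subsequence would converge to some $h\in D_1$ with $h(u)=0$. This is impossible. ∎

**Corollary.** *Let $\mu$ be a finite measure, $1<p<\infty$ and $1/p+1/q=1$. Let $C\subset L^p(\mu)$ be closed with free disposal, and let $u_0\in L^p_+(\mu)$. Suppose that each Clarke normal to $C$ either satisfies (1) or belongs to $L^r(\mu)$ for some $r>q$, which may depend on the normal. Then $C$ is the closure of its interior.*

**Proof.** For $q<r<\infty$, the set $A_r=\{f\ge0:\|f\|_r\le1\}$ is bounded, closed and convex in $L^q$. It is tight by Proposition 1(a), because $\int((f-t)^+)^q\,d\mu\le t^{q-r}$ for $f\in A_r$ and $t>0$. Apply Theorem 1 with the sets $kA_{q+1/n}$, for positive integers $k$ and $n$. ∎

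A set of prices lies in a *principal ideal* if there is $g\in F_+$ such that each member $f$ satisfies $|f|\le c_fg$ for some number $c_f$. The numbers $c_f$ are unrestricted.

**Theorem 4.** *For a lattice pair $E,F$, the following are equivalent.*

(a) *The norm of $F$ is order continuous.*

(b) *Every $\sigma(E,F)$-closed convex set with free disposal whose supporting prices lie in a principal ideal has a nonempty norm interior.*

(c) *Every such set has a nonempty Mackey interior.*

*If $F=E^*$, these are also equivalent to*

(d) *Every closed set with free disposal whose Clarke normals lie in a principal ideal is the closure of its interior.*

**Proof.** Under (a), the intervals $[0,kg]$ are tight and weakly compact. Theorem 2 then gives (b), Theorem 3 gives (c) when $E=F^*$, and Theorem 1 gives (d). When $F=E^*$, (b) and (c) are the same statement. Each of (c) and (d) implies (b).

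Suppose (a) fails. By (L1) there are $g\in F_+$, $c>0$ and disjoint $h_n\in[0,g]$ with $\|h_n\|\ge c$. Every finite sum of distinct $h_n$ is at most $g$. Hence $Sx=(h_n(x))_n$ defines a positive bounded operator $S:E\to\ell^1$, and $|S^*a|\le\|a\|_\infty g$ in $E^*$ for all $a\in\ell^\infty$.

The functional $\sum_{n\ne m}h_n$ is the supremum in $E^*$ of its partial sums, so it is disjoint from $h_m$. It follows that $|S^*a|\ge|a_m|h_m$ for every $m$. Thus $\|S^*a\|\ge c\|a\|_\infty$, and $S$ is onto.

The cone $C=S^{-1}(-\ell^1_+)$ is convex and $\sigma(E,F)$-closed, and it has free disposal. Its interior is empty, because $S$ is open and $\ell^1_+$ has an empty interior. A price supporting $C$ vanishes on the kernel of $S$. It therefore has the form $S^*a$, and is dominated by a multiple of $g$. So (b) fails. ∎

## 3. Three Examples

The first example shows that the hypotheses on supporting prices need not extend to all prices with finite profits. The second separates Theorem 1 from the uniform criteria. The third shows that a non-uniform *lower* bound is not enough. We write $e_n$ for the unit vectors of a sequence space.

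### Example 1

Let $E=F=\ell^2$ and $C=\{x:x_n\le1\text{ for all }n\}$.

**Claim.** The supporting prices of $C$ lie in a principal ideal, but they do not all satisfy (1) for any one $u_0$. The prices with $\alpha(f,C)<\infty$ lie in no principal ideal.

**Proof.** For $f\ge0$ we have $\alpha(f,C)=\sum_nf_n$. This value is attained at $x\in C$ only if $x_n=1$ whenever $f_n>0$. So the supporting prices are the nonzero, nonnegative, finitely supported sequences. Each is dominated by a multiple of $(2^{-n})$. They include every $e_n$, and $e_n(u_0)\to0$.

Given $g\in\ell^2_+$, choose $n_1<n_2<\cdots$ with $g_{n_k}\le4^{-k}$. The price $\sum_k2^{-k}e_{n_k}$ has finite profits, and no multiple of $g$ dominates it. ∎

### Example 2

Let $E=F=\mathbb R\times\ell^2$, with the Hilbert norm and the coordinatewise order. Let $\Gamma\subset[0,1]$ be the Cantor set, and let $c$ be the Cantor function, extended by $0$ on the left and by $1$ on the right. Thus $c$ is continuous, nondecreasing and locally constant off $\Gamma$, and $c(s)/s\to\infty$ as $s\downarrow0$.

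For $n\ge2$, write $P_nx=(x_1,\dots,x_{n-1})$. Choose a closed ball $B_n\subset(\mathbb R\setminus\Gamma)^{n-1}$ with center $b^n$ and radius $\rho_n\in(0,1]$, and regard $b^n$ as a point of $\ell^2$ by appending zeros. We arrange that every point of $\ell^2$ is the limit of a subsequence of $(b^n)$. To do so, let $(a^n)$ list a countable dense set with each member repeated infinitely often, and take $\|b^n-P_na^n\|\le1/n$. Define

$$\beta_n(x)=2^{-n}\bigl(\rho_n-\|P_nx-b^n\|\bigr)^+,\qquad
\Psi(x)=-\sum_{m\ge1}2^{-m}x_m-\sum_{n\ge2}\beta_n(x)\,c(x_n),$$

$$C=\{(t,x):\ t\le\Psi(x)\}.$$

**Claim 1.** $C$ is closed, contains $0$ and has free disposal. Its boundary is the graph of $\Psi$.

**Proof.** The second series converges uniformly, so $\Psi$ is continuous, and $\Psi(0)=0$. Raise $x_m$ by $s>0$. The linear part falls by $2^{-m}s$. The terms with $n<m$ do not change, and the term with $n=m$ can only lower $\Psi$. The terms with $n>m$ change by at most $\sum_{n>m}2^{-n}s=2^{-m}s$ in total. So $\Psi$ is nonincreasing in each coordinate, and by continuity it is nonincreasing. ∎

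**Claim 2.** The Clarke normals to $C$ lie in a principal ideal. Hence the hypotheses of Theorem 1 hold with $U=E$ and $u_0=0$.

**Proof.** If $y'+sv\in C$ for all $y'\in C$ near $y$ and all small $s>0$, then $v$ is a Clarke tangent at $y$. Every Clarke normal $f$ at $y$ then satisfies $f(v)\le0$. In particular $f\ge0$, by free disposal.

Let $Z_m=\{x:P_mx\in B_m,\ x_m\in\Gamma\}$ for $m\ge2$, and let $Z_1=\emptyset$. If $x\in Z_m$, then $m$ is the first index with $x_m\in\Gamma$. These sets are therefore disjoint.

If $x\notin Z_m$, then near $x$ the term with $n=m$ does not depend on the $m$th coordinate. Hence $\Psi(x'+se_m)\ge\Psi(x')-2^{1-m}s$ for $x'$ near $x$ and small $s>0$. Taking $v=(-2^{1-m},e_m)$, we see that a Clarke normal $f=(f_0,f_1,\dots)$ at $(t,x)$ satisfies

$$0\le f_m\le2^{1-m}f_0$$

for all $m\ge1$, with at most one exception. So $f$ is dominated by a multiple of $(2^{-m})_{m\ge0}$. ∎

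Recall that $f$ is a *Fréchet normal* to $C$ at $y$ if $f(y'-y)\le o(\|y'-y\|)$ as $y'\to y$ in $C$. Fréchet normals are Clarke normals.

**Claim 3.** Every boundary point of $C$ is a limit of points at which there are unit Fréchet normals converging weakly to $0$.

**Proof.** Let $y^n=(\Psi(b^n),b^n)$. Near $b^n$, the terms $\beta_k(x)c(x_k)$ with $k<n$ are Lipschitz, since $b^n_k\notin\Gamma$. Those with $k\ge n$ are nonnegative and vanish at $b^n$. With $\gamma=\beta_n(b^n)/2>0$ and a suitable $L$, we get

$$\Psi(x)\le\Psi(b^n)+L\|x-b^n\|-\gamma c(x_n)$$

for $x$ near $b^n$. Therefore $\gamma c(x_n)\le(L+1)\|(t,x)-y^n\|$ for $(t,x)\in C$ near $y^n$. Since $c(s)/s\to\infty$ as $s\downarrow0$, the vector $(0,e_n)$ is a Fréchet normal at $y^n$. These vectors converge weakly to $0$, and every boundary point is the limit of a subsequence of $(y^n)$. ∎

**Remark.** Claim 3 shows that $C$ is sequentially normally compact at no boundary point. It is therefore compactly epi-Lipschitzian at no boundary point [19, Theorem 1.26]. Nor does (1) hold for all normals near any boundary point, whatever the choice of $u_0$.

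### Example 3

Let $E=\ell^p$, $1\le p<\infty$, and $F=E^*$. Let $w\in E$ and $g\in F$ have strictly positive coordinates. Put $Sx=x+g(x)w$ and $C=S^{-1}(-E_+)$.

**Claim.** $C$ is a closed convex cone with free disposal and an empty interior, although every supporting price dominates a strictly positive multiple of $g$.

**Proof.** The operator $S$ is positive, and it is invertible because $1+g(w)\ne0$. This gives the assertions about $C$. The supporting prices are the functionals $S^*a=a+a(w)g$ with $a\in F_+$, $a\ne0$. For these, $a(w)>0$. ∎

**Remark.** For $p=1$ and $g=(1,1,\dots)$, each supporting price has $\sup_{i,j}f_i/f_j<\infty$. Thus in $\ell^1$, marginal rates of substitution that are bounded price by price do not force an interior point. By the Corollary, they do in $L^p[0,1]$ for $1<p<\infty$.

## 4. The Examples of Khan and Peck

The counterexamples of [16] are set in the pairs $[E,F]=[\ell^1,c_0]$, $[\ell^\infty,\ell^1]$ and $[\mathcal M,\mathcal C]$, the last consisting of the signed measures and the continuous functions on $[0,1]$. In the first two pairs, Mackey interiority can be characterized without assuming a norm interior point.

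**Claim 1.** In $[\ell^1,c_0]$, and in $[L^\infty(\mu),L^1(\mu)]$ with $\mu$ $\sigma$-finite, a weak\* closed convex set $C$ with free disposal has a nonempty Mackey interior if and only if countably many weakly compact sets cover its supporting prices.

**Proof.** By Theorem 3, we need only show that such a covering implies $C^0\ne\emptyset$. In $L^\infty$ this follows from free disposal alone.

In $\ell^1$, translate so that $0\in C$, and let $B$ be the closed unit ball. Since $B$ is weak\* compact, $C+B$ is weak\* closed and has the same supporting prices as $C$. By Theorem 3 it contains some $W^\circ$. Hence

$$\{f\in c_0:\ \alpha(f,C)+\|f\|\le3\}\subset3W .$$

Suppose $C^0=\emptyset$. Use (5) repeatedly, with $x=0$ and with $u$ the indicator of an initial segment. We obtain consecutive finite blocks $I_1,I_2,\dots$ of indices and unit vectors $h_k\in(c_0)_+$ such that $\alpha(h_k,C)\le2^{-k}$ and $h_k\le2^{-k}$ off $I_k$. The partial sums of $\sum_kh_k$ lie in $3W$, so they have a weak cluster point in $c_0$. That point is the coordinatewise sum, which is at least $1$ somewhere in every block. This is a contradiction. ∎

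**Claim 2.** In $[\mathcal M,\mathcal C]$, a weak\* closed convex set with free disposal has a nonempty Mackey interior if each supporting price is Hölder continuous. The exponent and the constant may depend on the price.

**Proof.** The supporting prices are covered by the compact convex sets

$$\{f:\ 0\le f\le n,\ |f(s)-f(t)|\le n|s-t|^{1/n}\text{ for all }s,t\}.$$

Apply Proposition 1(b), then Theorem 2 with $u_0=0$, and then Theorem 3. ∎

Finally, consider the three cones of [16] themselves. The first two are

$$Y=\{y:\ y_1\le0,\ y_1+y_i\le0\text{ for all }i\ge2\},$$

taken in $\ell^1$ and in $\ell^\infty$. The third consists of the measures that are nonpositive on every $f\in\mathcal C$ with $0\le f\le1=f(1)$. All three have a nonempty norm interior and an empty weak\* interior.

**Claim 3.** The first cone has a nonempty Mackey interior. The other two do not.

**Proof.** The first cone contains $-e_1+\{y:\sup_i|y_i|\le1/2\}$. This is a Mackey neighborhood of $-e_1$, because $e_i\to0$ weakly in $c_0$.

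If a cone contains $y+W^\circ$, each supporting price $f$ satisfies $|f|\le\|f\|\,\|y\|$ on $W^\circ$. Bounded sets of supporting prices are then relatively weakly compact. But the second cone is supported by the vectors $e_1+e_i$, which have no weak cluster point in $\ell^1$. The third is supported by the functions $t^n$, which have none in $\mathcal C$. ∎

**Remark.** Both alternatives of Theorem 3 therefore occur under the Khan-Peck hypothesis. The first cone also shows that the Mackey topology in that theorem cannot be replaced by the weak\* topology.
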